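# Certified Components from Unresolved Vertices: A Sharp Information Threshold for Occupancy Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding a categorical law raises two questions: which states are occupied, and how many connected components they form. We ask whether the second can be answered when the sample is too small to answer the first at any vertex. Suppose that a predicted occupancy pattern needs at least $k$ vertex changes to alter its component count, and let $I$ be the squared signal-to-noise ratio at a single vertex. On every complex with $\exp(k^{o(1)})$ vertices, the count can be certified at

$$I=\exp\Big\{-(1-o(1))\sqrt{\tfrac{\pi^3}{4G}\log k}\Big\},$$

where $G$ is Catalan's constant. The certificate is valid under every law, including laws that violate the prediction. Two cliques joined by a matching show that the constant is optimal. The proof combines a counting theorem for vertex separators with an extremal problem for polynomials that are positive on exactly one quadrant, which we solve using amoebas and the surface tension of domino tilings. For the Betti vector $(\beta_0,\beta_1,\beta_2)$, or without a predicted pattern, $I$ of order $\log k$ can be necessary.

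## 1 Introduction

A set of occupied states may stay connected after many of its states are lost. Knowing its number of components is then a weaker demand than knowing its members, and it may need fewer observations.

GeoRARE (Anonymous, 2027) certifies the Betti numbers of a thresholded law by projecting a confidence box, and combines these signatures into a causal profile. That paper observes that a signature can be settled while some vertices are uncertain. Its sample-size bound still requires the box to be narrower than an $\ell_\infty$ decision radius. Its lower bound matches this scale on a fixed complex, and it leaves growing complexes aside.

We ask whether a signature can be certified *before any vertex is resolved*. Consider two cliques joined by $k$ disjoint edges. To stay connected they need one edge with both endpoints occupied. Averaging the endpoint counts cannot establish this, because a large mass at one end of an edge can hide a deficit at the other. Testing every separator also fails at low signal, because there are $2^k$ minimum separators.

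**Contribution.** Theorem 1 certifies the component count on an arbitrary complex while the information at each vertex tends to zero. Corollary 2 transfers this to the whole GeoRARE profile. Theorem 3 gives a matching lower bound, including the constant in the exponent. The saving is larger than every power of $\log k$ and smaller than every power of $k$. Proposition 4 shows that it depends on counting components and on predicting the pattern. The two main tools, Theorems 5 and 6, concern real polynomials and graphs and can be read separately.

The closest statistical work treats connectivity when a single edge can be decisive. Neykov et al. (2019) test connectivity in graphical models, and Gu et al. (2025) prove that deciding connectivity from noisy queries costs a logarithmic factor per edge in the worst case. Roos Hoefgeest & Slot (2026) study the deletions needed to destroy a homology class as a computational problem. Our use of polynomial statistics and dual priors follows Lepski et al. (1999) and Cai & Low (2011). The certificate is an intersection–union test (Berger & Hsu, 1996), as is a three-vertex certificate in GeoRARE.

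Polynomials that detect a conjunction of two signs were built by Beigel et al. (1995) from the rational approximants of Newman (1964). Sherstov (2013) determined their degree up to a constant factor. We need their margin, with its leading constant. For this we use the Monge–Ampère inequality of Passare & Rullgård (2004) and a lattice inequality of Regev & Stephens-Davidowitz (2017). Our comparison function is the domino surface tension (Cohn et al., 2001), and our coefficient signs are those of dimer characteristic polynomials (Kenyon et al., 2006).

On the graph side, Karger & Stein (1996) bound the number of small edge cuts, and no such bound holds for vertex cuts. Censor-Hillel et al. (2014) overcome this obstacle for random vertex sampling. The two-clique example and the role of paths with two internal vertices appear in their work. We also extract expanders in the manner of Komlós & Szemerédi (1996).

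## 2 Occupancy patterns and the information at a vertex

Fix a simplicial complex $K$ on a set $V$ of $M$ vertices and a threshold $c\in(0,1)$. A law $u$ on $V$ has *pattern* $A(u)=\{v:u_v\ge c\}$. The signature $\Psi(A)$ is the number of components of the induced complex $K[A]$, unless stated otherwise. Write $\Psi(u)=\Psi(A(u))$. Logarithms are natural unless a base is shown.

We observe $n$ independent draws from $u$. A *level-$\alpha$ certificate for $A$* is a possibly randomized event $T$ such that

$$\mathbb P_u(T)\le\alpha\qquad\text{for every law }u\text{ with }\Psi(u)\ne\Psi(A).$$

Its *power* at $u$ is $\mathbb P_u(T)$. The pattern $A$ is a prediction made before sampling, such as "every state is occupied". A wrong prediction can cost power but cannot affect validity.

Define the *flip number* of $A$ and its laws of margin $\rho$ by

$$\kappa(A)=\min\{|A\triangle A'|:\Psi(A')\neq\Psi(A)\},\qquad 
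\mathcal C(A,\rho)=\{u:A(u)=A,\ \min_v|u_v-c|\ge\rho\}. \tag{1}$$

Set

$$I=\frac{n\rho^2}{c},\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \gamma_*=\sqrt{\frac{\pi^3}{4G}}\approx2.909. \tag{2}$$

Moving mass $2\rho\le c$ from a vertex of mass $c+\rho$ to another occupied vertex changes the sample law by relative entropy $O(I)$. Thus, as $I\to0$, the occupancy of such a vertex cannot be tested better than by guessing.

In the causal setting, each of $J$ treatments $a$ and $S$ contexts $z$ has an outcome law $u_{az}$. Given the cell sizes, the outcomes in each cell are independent draws from its law. The GeoRARE profile is

$$\Theta_\Psi(d,r)=\sum_z\nu_r(z)\sum_{a,a'}q_d(a\mid z)\,q_d(a'\mid z)\,|\Psi(u_{az})-\Psi(u_{a'z})|^2,$$

where $q_d$ and $\nu_r$ are known reference weights.

## 3 A certification theorem and a matching lower bound

**Theorem 1 (Components from unresolved vertices).** *For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. Suppose that $\kappa(A)\ge k\ge k_0$, $\log(M/\alpha)\le k^{\varepsilon/40}$ and $nc\ge1$. There is a level-$\alpha$ certificate for $A$ whose power is at least $1-\alpha$ at every law with $\min_{v\in A}u_v\ge c+\rho$, provided that*

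$$I\ \ge\ \exp\{-(1-\varepsilon)\gamma_*\sqrt{\log k}\}. \tag{3}$$

The certificate does not depend on $\rho$, and the masses above $c+\rho$ are arbitrary. For comparison, GeoRARE's sufficient condition at decision radius $\rho$ is $n\rho^2\gtrsim\log(M/\alpha)$. Variance-adapted boxes improve this to $I\gtrsim\log(M/\alpha)$ when $\rho\le c$. The right side of (3) tends to zero.

A large flip number forces $K[A]$ to have as many components as $K$ (Appendix A.1). Different counts across treatments arise when some states are clearly unoccupied and are deleted first.

**Corollary 2 (The entire profile).** *Take $\varepsilon,k,\alpha$ as in Theorem 1. For each cell, fix disjoint sets $A_{az},O_{az}\subseteq V$ such that $A_{az}$ has flip number at least $k$ in $K[V\setminus O_{az}]$. Condition on the cell sizes, and suppose that each is at least $n\ge32c^{-1}\log(M/\alpha)$. There is a rule that either abstains or reports a profile, and under any laws it reports a wrong profile with probability at most $\alpha$. It reports the exact profile with probability at least $1-2JS\alpha$ whenever (3) holds, $u_{az,v}\ge c+\rho$ on $A_{az}$, and $u_{az,v}\le c/2$ on $O_{az}$.*

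For the converse, let $\Gamma_k$ have vertices $x_i,y_i,z_i$ for $1\le i\le k$. One clique consists of all $x_i$ and the $z_i$ with $i$ odd. A second clique consists of the remaining vertices. The only other edges are the $x_iy_i$. For $k\ge2$, the full pattern has $\kappa(V)=k$.

**Theorem 3 (The constant is optimal).** *Fix $\varepsilon>0$, and take $K=\Gamma_k$ and $c=1/(6k)$. Suppose that $nc\ge1$ and*

$$I\ \le\ \exp\{-(1+\varepsilon)\gamma_*\sqrt{\log k}\}. \tag{4}$$

*Then every level-$\alpha$ certificate for $V$ has power at most $\alpha+o(1)$ at some law in $\mathcal C(V,\rho)$, as $k\to\infty$.*

**Proposition 4 (Two limits on the saving).** *Suppose that $c=1/(4M)$, $\rho\le c/2$ and $I\le(\log k)/16$. The following hold as $k\to\infty$, on complexes with $k^3\le M=O(k^8)$.*

1. *For $\Psi=(\beta_0,\beta_1,\beta_2)$ over $\mathbb R$, there are a three-dimensional complex and a pattern $A$ with $\kappa(A)=k$ such that every level-$\alpha$ certificate for $A$ has power at most $\alpha+o(1)$ somewhere in $\mathcal C(A,\rho)$.*
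2. *For $\Psi=\beta_0$, there is a graph on which every level-$\alpha$ certificate of connectedness has power at most $\alpha+o(1)$ somewhere in $\mathcal C(A,\rho)$, for some connected pattern $A$ with $\kappa(A)=k$.*

In both cases $\log k$ has the order of $\log M$, so resolving every vertex is optimal up to a constant factor. The proofs are in Appendices A, B and E.

## 4 Two ingredients of the threshold

### 4.1 The evidence in one edge

Let $\|P\|$ be the sum of the absolute coefficients of a real polynomial $P(x,y)$. Put

$$\mathcal Q_+=[\mu,1]^2,\qquad \mathcal Q_-=\{(x,y)\in[-1,1]^2:\min(x,y)\le0\}.$$

Say that $P$ has *margin* $\eta$ if $\|P\|\le1$, $P\ge\eta$ on $\mathcal Q_+$, and $P\le-\eta$ on $\mathcal Q_-$. Let $\eta(\mu)$ be the supremum of the margins over all degrees.

**Theorem 5 (Detecting a quadrant).** *As $\mu\to0$,*

$$\eta(\mu)=\exp\Big\{-\Big(\frac{8G}{\pi^3}+o(1)\Big)\log^2\frac1\mu\Big\}. \tag{5}$$

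*For each $\delta>0$ and all small $\mu$, the margin $\exp\{-(1+\delta)(8G/\pi^3)\log^2(1/\mu)\}$ is attained in degree $O_\delta(\log(1/\mu))$.*

In the application, $x$ and $y$ measure the excess masses at the ends of an edge, and $\mu$ is about $\sqrt I$. An unbiased estimate of $P(x,y)$ is weak evidence that both ends are occupied. Evidence from $k$ disjoint edges becomes decisive when $k\,\eta(\mu)^2$ is large. Solving this relation with (5) gives $\gamma_*$.

### 4.2 Witnesses for all separators

A *separator* is a vertex set whose removal leaves a disconnected graph. A *witness* is a collection of disjoint vertex sets, either all singletons or all pairs. A set *hits* a witness if it meets every member of it.

**Theorem 6 (Few witnesses suffice).** *Let $\Gamma$ be a graph on $M$ vertices whose separators all have size at least $k$. Let $b\ge10\log M$ be an integer with $b^9\le k$. There are families of witnesses $\mathcal W_1,\mathcal W_2,\dots$ such that:*

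1. *$|\mathcal W_j|\le M^{3j}$;*
2. *each witness in $\mathcal W_j$ has at least $jb/2$ singletons or at least $jk/b^9$ pairs;*
3. *every separator hits some witness.*

One matching in $\Gamma_k$ accounts for all $2^k$ minimum separators. Theorem 6 gives a comparable compression in every graph. Singletons are cheap to test, so $b$ can be a small power of $k$. The pair witnesses then keep nearly the full factor $k$, which is why the constant of $\Gamma_k$ is achievable on all graphs.

## 5 Discussion and conclusion

On growing complexes, the decision radius does not determine the cost of certification. A predicted component count with flip number $k$ can be certified with vanishing information at each vertex, and Theorems 1 and 3 give the leading term of $\log(1/I)$ in the worst case. This is consistent with GeoRARE's lower bound, whose example has flip number one.

The threshold is a worst case over graphs, and particular graphs may be easier. The analysis is asymptotic, and we do not claim a gain at small $k$. The general certificate may examine exponentially many witnesses. We leave open whether it has a polynomial-time version, and what happens when $nc<1$.

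## Reproducibility statement

All results are theoretical. The appendices contain the proofs and state the nonelementary published results that they use.

## AI use statement

An AI system produced the results and the text. The proofs have not been refereed or machine-checked.

## References

N. Alon and J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

Anonymous. GeoRARE: Certified rarity profiles for structural causal effects. Submitted to ICLR, 2027.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 50(2), 1995.

R. Berger and J. Hsu. Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statist. Sci.*, 11(4), 1996.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39(2), 2011.

K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *SODA*, 2014.

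H. Cohn, R. Kenyon, and J. Propp. A variational principle for domino tilings. *J. Amer. Math. Soc.*, 14(2), 2001.

Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

C. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2001.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 43(4), 1996.

R. Kenyon, A. Okounkov, and S. Sheffield. Dimers and amoebae. *Ann. of Math.*, 163(3), 2006.

J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 5, 1996.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

G. Mikhalkin and H. Rullgård. Amoebas of maximal area. *Int. Math. Res. Not.*, 2001. arXiv:math/0010087.

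D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

M. Neykov, J. Lu, and H. Liu. Combinatorial inference for graphical models. *Ann. Statist.*, 47(2), 2019.

M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Math. J.*, 121(3), 2004.

O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 31(2), 2017.

P. Roos Hoefgeest and L. Slot. Robustness of persistent topological features and minimum homological cuts. arXiv:2602.23154, 2026.

A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 42(6), 2013.

## Guide to the appendices

Appendices A and B derive the statistical bounds from Theorems 5 and 6. Appendices C and D prove those two theorems and do not depend on the other appendices. Appendix E proves Proposition 4.

## A Proof of Theorem 1 and Corollary 2

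Throughout, $k$ is large in terms of $\varepsilon$.

### A.1 Reduction to witnesses

Let $\Gamma$ be the 1-skeleton of $K$, and let $N(v)$ denote a neighbourhood in $\Gamma$. The condition $\kappa(A)\ge k\ge3$ has three consequences.

- Each component $Q$ of $\Gamma[A]$ has at least $k$ vertices and no separator of size less than $k$.
- Each $v\notin A$ has at least $k-1$ neighbours in $A$. Otherwise $A\setminus N(v)$ and $(A\setminus N(v))\cup\{v\}$ would have different counts, although both are within $k-1$ flips of $A$.
- These neighbours lie in a single component $Q(v)$, and adjacent $v,v'\notin A$ have $Q(v)=Q(v')$. Otherwise one or two additions would merge components.

Every edge of $\Gamma$ therefore lies inside one of the sets $Q\cup\{v:Q(v)=Q\}$. For a law $u$, put $C=A\setminus A(u)$. If $C$ contains no $Q$, disconnects no $Q$, and contains no set $N(v)\cap A$ with $v\notin A$, then $\Psi(u)=\Psi(A)$.

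Apply Theorem 6 to each $Q$ with $b=\lceil k^{\varepsilon/20}\rceil$, and combine the families. Add each $Q$ and each $N(v)\cap A$ with $v\notin A$ to $\mathcal W_1$ as a singleton witness. Now $|\mathcal W_j|\le2M^{3j}$, the size bounds still hold, and

$$\Psi(u)\ne\Psi(A)\quad\Longrightarrow\quad C\text{ hits a witness}. \tag{6}$$

### A.2 Scores

Set $\mu=\exp\{-\frac12(1-\varepsilon/2)\gamma_*\sqrt{\log k}\}$. Theorem 5 with $\delta=\varepsilon/2$ gives a polynomial $P=\sum p_{ij}x^iy^j$ of degree $D=O_\varepsilon(\sqrt{\log k})$ whose margin satisfies $\eta^2\ge k^{-1+\varepsilon/2}$.

First suppose that we observe $D$ independent batches, each of size $\mathrm{Poi}(n/(2D))$. The counts $N_{v,t}$ of vertex $v$ in batch $t$ are independent and Poisson. With $\lambda=nc/(2D)$, define

$$\xi_{v,t}=\mathbf 1\{N_{v,t}>\lambda\}-\mathbb P\{\mathrm{Poi}(\lambda)>\lambda\}.$$

Its mean is

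$$m_v=\int_\lambda^{nu_v/(2D)}\mathbb P\{\mathrm{Poi}(x)=\lfloor\lambda\rfloor\}\,dx .$$

Thus $m_v\in[-1,1]$, and $m_v\le0$ when $u_v<c$.

By Stirling's formula, the integrand is at least $c_1/\sqrt{1+\lambda}$ on $[\lambda,\lambda+\sqrt{1+\lambda}]$, for an absolute $c_1>0$. Since $nc\ge(1+\lambda)/2$, we have $n\rho/(2D)\ge\sqrt{I(1+\lambda)}/(3D)$. So (3) gives

$$u_v\ge c+\rho\quad\Longrightarrow\quad m_v\ge c_1\min\{1,\sqrt I/(3D)\}\ge\mu. \tag{7}$$

Give a singleton $\{v\}$ the score $\xi_{v,1}-\mu/2$. Give a pair $\{v,v'\}$, in a fixed order, the score

$$\sum_{i,j}p_{ij}\prod_{t\le i}\xi_{v,t}\prod_{t\le j}\xi_{v',t}.$$

The pair score lies in $[-1,1]$ and has mean $P(m_v,m_{v'})$. **Certify when every witness has positive total score.**

### A.3 Level and power

Scores within a witness are independent. If $C$ hits the witness, each score has mean at most $-\mu/2$ for singletons, or at most $-\eta$ for pairs. If $u_v\ge c+\rho$ throughout $A$, the means are at least $\mu/2$ or $\eta$, by (7).

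In either case, Hoeffding's inequality bounds the probability of the wrong sign for a witness in $\mathcal W_j$ by

$$\max\Big\{\exp\Big(-\frac{jb\mu^2}{4}\Big),\ \exp\Big(-\frac{jk\eta^2}{2b^9}\Big)\Big\}\le\exp\{-jk^{\varepsilon/20-o(1)}\}\le(\alpha/M)^{5j}.$$

By (6), the level is at most $\alpha$. When $u_v\ge c+\rho$ on $A$, the failure probability is at most $\sum_j2M^{3j}(\alpha/M)^{5j}\le\alpha/2$.

With exactly $n$ observations, draw the batch sizes first and abstain if their sum exceeds $n$. This cannot raise the level. It lowers the power by at most $\mathbb P\{\mathrm{Poi}(n/2)>n\}\le e^{-n/6}$. This is at most $\alpha/2$, because $n\ge1/c\ge|A|\ge k$ whenever $A$ can be occupied. Theorem 1 follows. $\square$

### A.4 The profile

Use $n$ observations from each cell. The certificate above reads only the counts on $A$, so it applies to $A_{az}$ in $K[V\setminus O_{az}]$. Require also that every count on $O_{az}$ be at most $3nc/4$. If all cells pass both checks, report the profile of the predicted signatures.

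By Chernoff's bounds, the second check passes with probability at most $e^{-nc/32}\le\alpha$ if some vertex of $O_{az}$ is occupied. It fails with probability at most $Me^{-nc/24}\le\alpha$ if all masses on $O_{az}$ are at most $c/2$.

If the predicted profile is wrong, then some fixed cell has the wrong signature, and one of its two checks passes with probability at most $\alpha$. The power claim is a union bound over the $2JS$ checks. $\square$

## B Proof of Theorem 3

### B.1 One edge

Increasing $\rho$ shrinks $\mathcal C(V,\rho)$, so assume equality in (4). Then $\rho\le c\sqrt I\le c/2$ for large $k$. Put $h=\frac14\sqrt{c/n}\le c/4$ and $\mu=2\rho/h=8\sqrt I$.

For $(x,y)\in[-1,1]^2$, give a triple $(x_i,y_i,z_i)$ the masses

$$c-\rho+hx,\qquad c-\rho+hy,\qquad 4c+2\rho-h(x+y). \tag{8}$$

They sum to $1/k$. If all $k$ triples have parameters in $\mathcal Q_+$, the law lies in $\mathcal C(V,\rho)$. If all have parameters in $\mathcal Q_-$, every matching edge loses an endpoint while all $z_i$ stay occupied, so there are two components.

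Take a sample of size $\mathrm{Poi}(2n)$. The counts of different triples are independent. Let $\lambda_v$ be the three Poisson means of a triple at $(x,y)=(0,0)$, and let $\mathbb P_0$ be the corresponding law. At $(x,y)$ the means are $\lambda_v(1+e_v)$, where $e_v$ is linear in $(x,y)$ and $|e_v|\le1/2$. The likelihood ratio is

$$\Lambda_{x,y}=\prod_ve^{-\lambda_ve_v}(1+e_v)^{N_v}.$$

This formula extends to complex $(x,y)$, and

$$\mathbb E_0|\Lambda_{x,y}|^2=\exp\Big(\sum_v\lambda_v|e_v|^2\Big)\le\exp(|x|^2+|y|^2). \tag{9}$$

So $\Lambda$ is an entire function with values in $L^2(\mathbb P_0)$. On the real square, for each $p>0$,

$$\mathbb E_0\Lambda_{x,y}^{-p}=\exp\Big(\sum_v\lambda_v\{(1+e_v)^{-p}-1+pe_v\}\Big)\le C_p. \tag{10}$$

### B.2 Two close priors

The mixtures of $\Lambda_{x,y}$ over priors on $\mathcal Q_+$ form a compact convex subset of $L^2(\mathbb P_0)$, and likewise for $\mathcal Q_-$. Let $\Lambda_+,\Lambda_-$ be a closest pair, at distance $\Delta$. If $\Delta>0$, the function

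$$F(x,y)=\Big\langle\Lambda_{x,y}-\frac{\Lambda_++\Lambda_-}2,\ \frac{\Lambda_+-\Lambda_-}{\Delta}\Big\rangle$$

is at least $\Delta/2$ on $\mathcal Q_+$ and at most $-\Delta/2$ on $\mathcal Q_-$.

By (9) and Cauchy's estimates on the polydisc of radius two, the absolute Taylor coefficients of $F$ have sum bounded by an absolute constant. A sufficiently long truncation, divided by that constant, has margin at least a constant times $\Delta$. Theorem 5 therefore gives

$$\Delta^2=O(\eta(\mu)^2)=k^{-(1+\varepsilon)^2+o(1)}.$$

Jensen's inequality extends (10) to mixtures. Splitting according to whether $\Lambda_++\Lambda_-\ge t$ gives

$$\mathbb E_0\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le\mathbb E_0\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_++\Lambda_-}\le\frac{\Delta^2}{t}+C_pt^{p+1}.$$

With $t=k^{-\varepsilon}$ and $p=\lceil2/\varepsilon\rceil$, this is $o(1/k)$.

Draw the parameters of the $k$ triples independently, all from the first prior or all from the second. Squared Hellinger distance is subadditive over products, so the two laws of the counts have total variation distance $o(1)$. The counts are sufficient, and the Poisson sample has at least $n$ observations with probability $1-o(1)$. A certificate of level $\alpha$ thus has average power at most $\alpha+o(1)$ under the prior on $\mathcal Q_+^k$. $\square$

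## C Proof of Theorem 5

### C.1 The comparison function

On $[-\pi/2,\pi/2]^2$ define

$$\psi(a,b)=-\int_a^{\pi/2}\operatorname{arsinh}(\tan t\cos b)\,dt.$$

This function is continuous, even in each variable, and zero on the boundary. In the interior, $\psi_a=\operatorname{arsinh}(\tan a\cos b)$ and $\psi_b=\operatorname{arsinh}(\tan b\cos a)$. Hence

$$\nabla^2\psi=\frac1{\sqrt{1-\sin^2a\,\sin^2b}}\begin{pmatrix}\cos b/\cos a&-\sin a\sin b\\-\sin a\sin b&\cos a/\cos b\end{pmatrix},$$

which is positive definite with determinant one. Also $\psi(0,0)=-\int_0^\infty x\operatorname{sech}x\,dx=-2G$. The function $\Phi(s)=4\pi^{-3}\psi(\pi s/2)$ is therefore convex on $[-1,1]^2$ and satisfies

$$\det\nabla^2\Phi=\pi^{-2},\qquad\Phi=0\ \text{on the boundary},\qquad\Phi(0)=-8G/\pi^3. \tag{11}$$

Up to normalization, $\Phi$ is the domino surface tension.

### C.2 The upper bound on the margin

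The *amoeba* of $P$ is the image of its zeros in $(\mathbb C\setminus\{0\})^2$ under $(x,y)\mapsto(\log|x|,\log|y|)$. Its *Ronkin function* $N(s)$ is the mean of $\log|P|$ over the torus $|x|=e^{s_1}$, $|y|=e^{s_2}$. By plurisubharmonicity, $N$ is convex, nondecreasing in each variable, and at least $\log|P(0,0)|$. We use two published results.

- On the amoeba, the Monge–Ampère measure of $N$ is at least $\pi^{-2}$ times Lebesgue measure (Passare & Rullgård, 2004; Mikhalkin & Rullgård, 2001, Corollary 2).
- Let $f,g$ be convex and continuous on the closure of a bounded convex domain. If $f\le g$ on the boundary and the Monge–Ampère measure of $f$ dominates that of $g$, then $f\le g$ throughout (Gutiérrez, 2001, Theorem 1.4.6).

Let $P$ have margin $\eta>0$, and put $L=\log(1/\mu)$. We claim that its amoeba contains $[-L,0]^2$.

Suppose instead that $P$ has no zero with $|x|=r$ and $|y|=t$, for some $r,t\in[\mu,1]$. By the argument principle, the number of zeros of $P(\cdot,y)$ in $|x|<r$ is constant on the circle $|y|=t$. For real $y$, the nonreal zeros come in pairs. The number is therefore odd at $y=t$, because $P(-r,t)<0<P(r,t)$. It is even at $y=-t$, because $P(\pm r,-t)<0$. This contradiction proves the claim.

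Now consider

$$f(s)=L^{-2}N\big(L(|s_1|-1),\,L(|s_2|-1)\big),\qquad s\in[-1,1]^2.$$

It is convex, since $N$ is convex and nondecreasing. Its Monge–Ampère measure is at least $\pi^{-2}$ times Lebesgue measure on each open quadrant, and so on the whole open square. Moreover $f\le L^{-2}N(0,0)\le L^{-2}\log\|P\|\le0$. Comparison with (11) gives

$$\log\eta\le\log|P(0,0)|\le L^2f(0)\le-\frac{8G}{\pi^3}L^2. \tag{12}$$

### C.3 Parities of a discrete Gaussian

For a positive definite $2\times2$ matrix $\Sigma$, let $g_\Sigma(x)=\exp(-\frac12x^\top\Sigma^{-1}x)$. For $e\in\{0,1\}^2$ and $z\in\mathbb R^2$, put

$$Z_e(z)=\sum_{m\in e+2\mathbb Z^2}g_\Sigma(m-z),\qquad Z=\sum_eZ_e.$$

**Lemma 7 (No parity class has half the mass).** *If $\det\Sigma>\pi^{-2}$, then $Z(z)>2Z_e(z)$ for all $e$ and $z$.*

*Proof.* We first repeat an argument of Regev & Stephens-Davidowitz (2017). Let $f(x)=\sum_{m\in2\mathbb Z^2}g_\Sigma(m+x)$. Let $h(x)\in\mathbb R^4$ list the sums of $g_\Sigma(m+x)^{1/2}$ over the four cosets of $4\mathbb Z^2$ in $2\mathbb Z^2$. The parallelogram law gives $f(x)f(y)=\langle h(x+y),h(x-y)\rangle$, and in particular $|h(x)|^2=f(x)f(0)$. Therefore

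$$2f(x)f(y)\le f(0)\{f(x+y)+f(x-y)\}.$$

Taking $x=e-z$ and summing over $y\in\{0,1\}^2$ gives $Z_e(z)/Z(z)\le Z_{00}(0)/Z(0)$.

Suppose first that $\det\Sigma=\pi^{-2}$. Then $\pi^2\Sigma=R^\top\Sigma^{-1}R$, where $R$ is a quarter turn. Poisson summation gives

$$Z(0)=2\sum_{m\in\mathbb Z^2}e^{-2\pi^2m^\top\Sigma m}=2\sum_{m\in\mathbb Z^2}g_\Sigma(2Rm)=2Z_{00}(0).$$

So $Z-2Z_e\ge0$ everywhere. It is not identically zero, because the four $Z_e$ have equal means over a period.

If $\det\Sigma>\pi^{-2}$, then $g_\Sigma$ is a positive multiple of the convolution of $g_{\Sigma_0}$ with a nondegenerate Gaussian, where $\Sigma_0=\Sigma/(\pi\sqrt{\det\Sigma})$ has determinant $\pi^{-2}$. Convolution makes $Z-2Z_e$ strictly positive. $\square$

### C.4 The construction

Fix $\theta\in(0,1)$. On $[-1/\theta,1/\theta]^2$ put $\phi(s)=\theta^{-3}\Phi(\theta s)$. Its Hessian $\Sigma_s$ has determinant $(\theta\pi)^{-2}>\pi^{-2}$. Let $\sigma(p)=\max_s\{p\cdot s-\phi(s)\}$ be its Legendre transform. This is even in each coordinate, and $\sigma(p)\ge|p_1|+|p_2|$ because $\phi\le0$.

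Now set $L=\log(6/\mu)$ with $\mu\le1/2$, and fix $B>1+\max_{[-1,1]^2}\|\nabla\phi\|_\infty$. Let $\chi_m=-1$ for $m\in2\mathbb Z^2$ and $\chi_m=1$ for all other $m\in\mathbb Z^2$. With Chebyshev polynomials $T_j$, define

$$P(x,y)=\sum_{\|m\|_\infty\le BL}\chi_m\,e^{-L^2\sigma(m/L)}\,T_{|m_1|}\Big(\frac{2x}\mu-1\Big)T_{|m_2|}\Big(\frac{2y}\mu-1\Big). \tag{13}$$

**Norm.** The roots of $T_j$ lie in $[-1,1]$ and its leading coefficient is at most $2^j$. Factoring it gives $\|T_j(2x/\mu-1)\|\le(6/\mu)^j=e^{Lj}$. Each term of (13) thus has norm at most one, and $\|P\|=O(L^2)$.

**Local form.** For $(x,y)\in[-1,1]^2$, write

$$\frac{2x}\mu-1=\cosh(Ls_1+i\omega_1),\qquad\frac{2y}\mu-1=\cosh(Ls_2+i\omega_2),\qquad s\in[0,1]^2.$$

We take $\omega_1=0$ if $x\ge\mu$, $\omega_1=\pi$ if $x\le0$, and $s_1=0$ if $0<x<\mu$. We do the same for $y$. By evenness of the coefficients,

$$P(x,y)=\sum_{\|m\|_\infty\le BL}\chi_m\exp\{-L^2\sigma(m/L)+m\cdot(Ls+i\omega)\}.$$

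Let $p=\nabla\phi(s)$ and $z=Lp$. The $m$th term has modulus $\exp\{L^2\phi(s)-r_m\}$, where

$$r_m=L^2\{\sigma(m/L)-\sigma(p)-s\cdot(m/L-p)\}.$$

Near the compact set $\nabla\phi([-1,1]^2)$, the function $\sigma$ is smooth, with $\nabla\sigma(p)=s$ and $\nabla^2\sigma(p)=\Sigma_s^{-1}$. Thus $r_m=\frac12(m-z)^\top\Sigma_s^{-1}(m-z)+o(1)$ for bounded $|m-z|$. By convexity, $r_m\ge c_\theta\min\{|m-z|^2,L|m-z|\}$ for all $m$, with $c_\theta>0$. Both estimates are uniform in $s$. It follows that, uniformly as $L\to\infty$,

$$P(x,y)=e^{L^2\phi(s)}\{\Xi+o(1)\},\qquad\Xi=\sum_{m\in\mathbb Z^2}\chi_me^{im\cdot\omega}g_{\Sigma_s}(m-z). \tag{14}$$

**Signs.** On $\mathcal Q_+$ we have $\omega=(0,0)$, so $\Xi=Z-2Z_{00}>0$ by Lemma 7. For $\omega=(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$, the values of $\Xi$ are $2Z_{01}-Z$, $2Z_{10}-Z$ and $2Z_{11}-Z$. All three are negative.

Up to exchanging coordinates, the rest of $\mathcal Q_-$ has $\omega_1=\pi$ and $s_2=0$. There $z_2=0$ and $\Sigma_s$ is diagonal, by evenness of $\phi$. Write $\Sigma_s=\operatorname{diag}(v_1,v_2)$. Then

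$$\Xi=-U_{\rm odd}\,\tau(\omega_2)-U_{\rm even}\,\tau(\omega_2+\pi),\qquad\tau(\omega)=\sum_{j\in\mathbb Z}e^{-j^2/(2v_2)+ij\omega},$$

where $U_{\rm odd}$ and $U_{\rm even}$ sum $e^{-(j-z_1)^2/(2v_1)}$ over odd and even $j$. Poisson summation shows that $\tau>0$, so again $\Xi<0$.

**Margin.** In each case, $\Xi$ is a continuous nonvanishing function on a compact set of parameters $(s,\omega,z\bmod2\mathbb Z^2)$ that does not depend on $L$. So $|\Xi|$ is bounded away from zero. By (14), $P/\|P\|$ has margin at least a constant times

$$L^{-2}e^{L^2\phi(0)}=L^{-2}\exp\{-\theta^{-3}(8G/\pi^3)L^2\}.$$

Its degree is $O_\theta(L)$. Taking $\theta$ close to one and combining with (12) proves Theorem 5. $\square$

## D Proof of Theorem 6

A *cut* is a partition $(V_1,C,V_2)$ of the vertices with nonempty *sides* $V_1,V_2$ and no edge between the sides. An edge of a hypergraph *crosses* a set if it meets both the set and its complement.

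### D.1 Extracting an expander

**Lemma 8.** *Let $\lambda>0$ and $M\ge2$. Suppose that a hypergraph has $1\le m\le M$ nodes and at least $\lambda m\log M$ edges, each of size at least two, with repetitions allowed. Then it has an induced subhypergraph $H$ on $h\ge2$ nodes in which every set of $s\le h/2$ nodes is crossed by at least $\lambda s$ edges. In the case of a graph, every cut of $H$ also satisfies $|C|\ge\min(|V_1|,|V_2|)/(4\log M)$.*

*Proof.* Let $e(U)$ count the edges inside $U$. Take $H$ induced on a set that maximizes $e(U)/(|U|\log|U|)$ over $|U|\ge2$. The maximum $\lambda'$ is at least $\lambda$. A set of size $1\le s\le h/2$ is crossed by at least

$$\lambda'\Big\{s\log\frac hs+(h-s)\log\frac h{h-s}\Big\}\ge\lambda's\Big(\log2+\frac12\Big)\ge\lambda s$$

edges.

For a cut with $l=|V_1|\le|V_2|$ and $t=|C|$, every edge lies in $V_1\cup C$ or $V_2\cup C$. Maximality gives $h\log h\le(l+t)\log(l+t)+(h-l)\log h$, and hence $l\log\{h/(l+t)\}\le t\log M$. If $t\le l/2$, the left side is at least $l\log(4/3)>l/4$. If $t>l/2$, the claim is immediate. $\square$

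### D.2 Blocks and three moves

A complete graph has no separator, so assume that $\Gamma$ is not complete. Then its minimum degree is at least $k$. Also $b>100$, since $b\ge10\log M>10$ and $M\ge b^9$. Put $q=\lceil k/b^3\rceil$.

We maintain disjoint vertex sets called *blocks*, each of size at least $q$. The other vertices are *free*, and initially all vertices are free. A cut is *quiet* if its set $C$ hits no witness chosen so far. The invariant is:

> For every quiet cut, each block meets exactly one side.

**Move 1: absorb a vertex.** Suppose that a free vertex has $b$ neighbours in one block. Put these $b$ singletons into $\mathcal W_1$ as a witness, and add the vertex to the block. A quiet cut leaves one of these neighbours outside $C$, so the vertex cannot be on the opposite side.

**Move 2: merge blocks.** A *link* is either an edge joining two different blocks, or a star with $b$ leaves that lie in blocks but not all in the same block. Its *ends* are the endpoints of the edge or the leaves of the star. Suppose that some $m'\ge1$ blocks contain the ends of at least $m'k/b^7$ vertex-disjoint links.

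View each link as the set of blocks containing its ends. Lemma 8 gives a collection $\mathcal X$ of at least two blocks such that every $\mathcal S\subset\mathcal X$ of size $s\le|\mathcal X|/2$ is crossed by at least $sk/b^8$ links with all ends in $\mathcal X$.

Fix such a nonempty $\mathcal S$. It divides the leaves of each crossing star into two groups. Call the larger group *major*, breaking ties by a fixed rule, and mark one leaf of the other group. The *pair* of the star consists of its centre and its marked leaf. The pair of a crossing edge is the edge itself. For each set $E$ of at most $s$ crossing stars, put one witness into $\mathcal W_s$:

- if $|E|=s$, the major leaves of the stars in $E$, which give at least $sb/2$ singletons;
- if $|E|<s$, the pairs of all crossing links outside $E$, which number at least $s(k/b^8-1)\ge sk/b^9$.

Over all $\mathcal S$ of size $s$, this adds at most $M^{2s}$ witnesses to $\mathcal W_s$.

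Suppose that a cut is still quiet and has blocks of $\mathcal X$ on both sides. Let $\mathcal S$ be the smaller of the two classes of blocks. Call a crossing star *exceptional* if its centre lies on the same side as the block of its marked leaf. All major leaves of an exceptional star lie in $C$. The pair of every other crossing link meets $C$. Let $E$ consist of $s$ exceptional stars if there are that many, and of all of them otherwise. Then $C$ hits the corresponding witness, a contradiction. We may therefore merge $\mathcal X$ into one block.

**Move 3: create a block.** Suppose that a nonempty subgraph has at least $k/b^2$ times as many edges as vertices, and that each of its edges has a free endpoint. Lemma 8 gives a subgraph $H$ of it with minimum degree at least $q$ and with the stated bound on cuts. It has at least $q$ free vertices, since all $H$-neighbours of a nonfree vertex are free. Choose two kinds of witnesses.

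- For each $v\in H$ and each $Y\subset N_H(v)$ with $|Y|<\deg_H(v)/b$, put the singletons of $N_H(v)\setminus Y$ into $\mathcal W_{|Y|+1}$. There are at least $(|Y|+1)b/2$ of them.
- For each nonempty $U\subseteq V(H)$, fix a maximum matching in $H$ between $U\cup N_H(U)$ and its complement. Put it into $\mathcal W_{|U|}$ if it has at least $|U|k/b^9$ edges.

This adds at most $2M^j\le M^{2j}$ witnesses to $\mathcal W_j$.

For a cut that is still quiet, every vertex of $H$ has at least $q/b$ neighbours in $H$ outside $C$. In particular, some edge of $H$ avoids $C$, and so does some free vertex of $H$.

Suppose that $H$ meets both sides. Let $W$ be the smaller of the two intersections, and put $l=|W|$. The graph $H[W]$ has minimum degree $\delta\ge q/b$. It therefore has a dominating set $U$ with

$$|U|\le l\,\frac{1+\log(\delta+1)}{\delta+1}\le\frac{lb^2}q$$

(Alon & Spencer, 2016, Theorem 1.2.2). The set $X=U\cup N_H(U)$ satisfies $W\subseteq X\subseteq W\cup C$. Hence every edge of $H$ leaving $X$ meets $C$, and both $X$ and its complement in $H$ have at least $l$ vertices.

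If $t$ vertices cover the edges leaving $X$, the bound on cuts gives $t\ge(l-t)/(4\log M)$, so $t\ge l/b$. By König's theorem, the fixed matching has at least $l/b\ge|U|k/b^6$ edges. It is therefore a witness hit by $C$, a contradiction. We may make the free vertices of $H$ into a new block.

### D.3 Some move is always available

Let there be $m$ blocks and $f$ free vertices. Assume that the vertex set is not yet a single block and that Move 1 is unavailable.

**Case 1: $f\ge mq/(3b)$.** Here $f>0$. Take a maximal family of disjoint stars, each with a free centre and $b$ leaves in blocks. These stars are links, because Move 1 is unavailable. If there are at least $f/2$ of them, Move 2 applies.

Otherwise, let $U$ consist of the free vertices and the chosen leaves, so that $|U|\le bf$. More than $f/2$ free vertices are not centres, and by maximality each has at least $k-b$ neighbours in $U$. Thus $U$ contains at least $f(k-b)/4\ge|U|k/b^2$ edges with a free endpoint, and Move 3 applies.

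**Case 2: $f<mq/(3b)$.** If $m=1$, a free vertex would have degree less than $f+b<k$. So $m\ge2$. Each block then has a matching of $q$ edges to its complement. Otherwise König's theorem would give a separator of size less than $q$.

Direct each matching out of its block. This gives $mq$ arcs with distinct tails, and arcs with a common head come from different blocks. Call a head *light* if it receives fewer than $b$ arcs. Light free heads receive at most $fb<mq/3$ arcs in total. One of two alternatives therefore holds.

*At least $mq/3$ arcs have light heads in blocks.* Each vertex lies on at most $b$ of these arcs. They contain a matching of size at least $mq/(6b)$, and Move 2 applies.

*At least $mq/3$ arcs have heads that are not light.* Sort these heads by in-degree into ranges $[\Delta,2\Delta)$ with $\Delta=2^ib$. There are at most $\log_2M\le b/6$ ranges, so some range contains at least $mq/(b\Delta)$ heads.

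Retain each block independently with probability $\min(1,2b/\Delta)$. Each head in this range receives at least $b$ arcs from retained blocks with probability at least $1/2$. This is certain if all blocks are retained, and follows from Chebyshev's inequality otherwise. Such a head is the centre of a star link with ends in retained blocks.

The expected number of these stars is at least $mq/(2b\Delta)$. The expected number of retained blocks is at most $2bm/\Delta$. So some outcome has $m'\ge1$ blocks and at least $m'q/(4b^2)$ stars. The stars have distinct centres and disjoint leaf sets, so each meets at most $b+1$ others. A disjoint subfamily has size at least

$$\frac{m'q}{4b^2(b+2)}\ge\frac{m'k}{b^7},$$

and Move 2 applies.

Every move decreases $m+f$. After fewer than $M$ moves, the vertex set is one block, and the invariant shows that no cut is quiet. Each move adds at most $M^{2j}$ witnesses to $\mathcal W_j$, so $|\mathcal W_j|\le M^{3j}$. $\square$

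## E Proof of Proposition 4

### E.1 A sparse mixture

Both examples have $N=k^3$ *marked* vertices. Let $u^0$ give mass $c-\rho$ to each marked vertex. Give mass $2c$ to every unmarked vertex except one, which takes the remaining mass of at least $1/2$. For a set $F$ of $k$ marked vertices, obtain $u^F$ by moving mass $2\rho$ from this last vertex to each vertex of $F$.

Compare the $n$-sample law under $u^0$ with the uniform mixture of those under the $u^F$. For independent uniform $F,F'$, the standard second-moment calculation gives

$$1+\chi^2\le\mathbb E\exp\{8I|F\cap F'|+8Ik^2c\}\le\exp\{k^2e^{8I}/N+2I/k\}\longrightarrow1.$$

The second inequality compares sampling without and with replacement (Hoeffding, 1963). The two laws therefore have total variation distance $o(1)$.

### E.2 The Betti vector

Choose a prime $p\in(N,2N)$, and start with a wedge of $k-1$ triangle boundaries. For $1\le j\le N$, take a loop that goes around the $i$th triangle $(j^{i-1}\bmod p)$ times. Any $k-1$ of these homology classes are independent over $\mathbb R$, because their determinant is a nonzero Vandermonde determinant modulo $p$.

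Attach a simplicial mapping cylinder along each loop. Cone off its free boundary with a marked apex, and join the apex to the base point by one extra edge.

With no apex present, the complex retracts to the wedge. Each apex attaches one disc and adds one circle. With $s$ apexes present, the Betti vector is therefore

$$\big(1,\ \max\{k-1,s\},\ \max\{0,s-k+1\}\big).$$

It is constant for $s<k$ and changes at $s=k$.

Replace each unmarked vertex by $k$ copies, declaring a set to be a simplex when its image is one. Then pass to the 3-skeleton. Before this last step, the projection of any induced subcomplex onto its image is a homotopy equivalence. Taking the 3-skeleton preserves $\beta_0,\beta_1,\beta_2$. So the pattern $A$ of all unmarked vertices has flip number exactly $k$, and $M=O(k^8)$.

We have $u^0\in\mathcal C(A,\rho)$, while every $u^F$ has a different signature. Appendix E.1 proves part 1.

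### E.3 An unknown pattern

Take one clique on $x_1,\dots,x_N$ and another on $y_1,\dots,y_N$ together with $k$ further vertices. Add the edges $x_iy_i$, and mark the $y_i$. The law $u^0$ has two components. Each $u^F$ has margin $\rho$ and a connected pattern with flip number $k$. By Appendix E.1, an event of probability at most $\alpha$ under $u^0$ has probability at most $\alpha+o(1)$ under some $u^F$. This proves part 2. $\square$
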